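\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Uniformly distributed opinions do not always lead to consensus]{The Hegselmann-Krause dynamics for uniformly distributed opinions do not always lead to consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that, for every $L$ sufficiently close to $7.05$, opinions spread uniformly over an interval of length $L$ split into three clusters under the Hegselmann-Krause dynamics with confidence bound one. This holds for a continuum of agents, for every sufficiently large number of equally spaced agents and, with probability tending to one, for independent uniformly random opinions. It shows that a linear opinion function can avoid consensus, as Wedin and Hegarty predicted, and it refutes, for large populations, a conjecture of Hegselmann.
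\end{abstract}

\maketitle

\section{Introduction}\label{sect:intro}

A population in which everybody is willing to compromise can still end up divided, if people only listen to those with whom they roughly agree. The bounded confidence model of Hegselmann and Krause \cite{HK}, or \emph{HK-model}, owes much of its popularity to simulations which display this effect. A large number of opinions are spread evenly over an interval, and a few steps later they have gathered into separate camps. The purpose of this paper is to prove that, for certain intervals, the effect persists however large the population is.

In the model there are $N$ agents, with real opinions $x_t(1)\le\dots\le x_t(N)$ at time $t$. We say that two agents \emph{see} each other if their opinions differ by at most one. The update rule is
\begin{equation}\label{eq:update}
x_{t+1}(i)=\frac1{|\mathcal N_t(i)|}\sum_{j\in\mathcal N_t(i)}x_t(j),
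\end{equation}
where $\mathcal N_t(i)$ is the set of agents seen by $i$. The order of the opinions is preserved, the smallest one never decreases and the largest one never increases. After finitely many steps the system reaches an \emph{equilibrium}, made up of \emph{clusters} of agents in agreement, with different clusters out of each other's sight \cite[Theorem 1]{BHT2}. An equilibrium with one cluster is a \emph{consensus}. Following \cite{BHT1,WH}, we call an equilibrium \emph{stable} if any two clusters, of sizes $w\le w'$, are at distance at least $1+w/w'$.

Now let the initial opinions be equally spaced, or independent and uniformly random, in $[0,L]$, where $L$ is fixed and $N$ is large. Simulations cannot decide what happens as $N\to\infty$. A single agent left between two large groups may slowly pull them together, and the larger $N$ is, the more chances there are for such an agent to appear. In 2004 Hegselmann conjectured that, whatever the value of $L$, suitably many equally spaced agents will reach consensus; see \cite{Lo,W}. As a statement about large populations, this reads as follows.

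\begin{conjecture}\label{conj:heg}
For every $L>0$ there are arbitrarily large $N$ such that $N$ equally spaced opinions, ranging from $0$ to $L$, evolve to a consensus.
\end{conjecture}

To study large populations, Blondel, Hendrickx and Tsitsiklis \cite{BHT1,BHT2} introduced a model with a continuum of agents. Its states are non-decreasing functions on $[0,1]$, and
\begin{equation}\label{eq:cont}
x_{t+1}(\alpha)=\frac1{|\mathcal N_t(\alpha)|}\int_{\mathcal N_t(\alpha)}x_t(\beta)\,d\beta ,
\end{equation}
where $|\cdot|$ is Lebesgue measure, which is also used for the sizes of clusters. A state is \emph{regular} if its difference quotients lie between two positive constants. Wedin and Hegarty \cite{WH} gave the first regular state which never reaches consensus. Their example has the shape of a double S, and almost all of its agents are placed in tight groups from the start. They conjectured that a linear function will do as well, once its range exceeds a critical value, and they made the corresponding conjecture for random opinions.

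To our knowledge, the results proved so far about this problem have all been on the side of consensus. The strongest is due to Wedin \cite{W}, who used large computations in ball arithmetic to show that large equally spaced or random populations reach consensus when $L\le5.2$ and when $L$ is close to $6$. He reports that, in simulations, consensus fails for $5.23<L<5.67$, returns as Lorenz \cite{Lo} had observed, and is lost again near $6.84$. He also notes that Hegselmann's conjecture had not been disproved. Fragmentation has been proved for equally spaced agents with certain fixed spacings, comparable to the confidence bound \cite{HW}, and has been studied for point processes on the whole line, which contain gaps longer than one from the outset \cite{DEG}. Neither setting covers a fixed interval with $N\to\infty$. Our main result is the following.

\begin{theorem}\label{thm:main}
There is an $\eta>0$ such that the following hold whenever $|L-7.05|<\eta$.
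\begin{enumerate}
\item[(i)] If $x_0(\alpha)=L\alpha$ is updated according to \eqref{eq:cont}, then $x_t(1)-x_t(0)>3.8$ for all $t$, and $x_t$ converges almost everywhere to a stable equilibrium with exactly three clusters.
\item[(ii)] For every sufficiently large $N$, the opinions $x_0(i)=L(i-1)/(N-1)$ evolve under \eqref{eq:update} to a stable equilibrium with exactly three clusters.
\item[(iii)] The same is true, with probability tending to one as $N\to\infty$, of $N$ opinions drawn independently and uniformly from $[0,L]$.
\end{enumerate}
In each case, the distance between neighbouring clusters lies strictly between $1.9$ and $2$.
\end{theorem}

Thus Conjecture \ref{conj:heg} is false. Part (iii) also confirms, for these uniform distributions, the prediction that large random populations end in a stable equilibrium \cite[Conjecture 1]{BHT2}. Parts (ii) and (iii) are not formal consequences of (i), since the approximation results in \cite{BHT2,W} compare the two models over a bounded number of steps only.

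The paper \cite{WH} ends by asking whether a regular state can avoid consensus even though its range falls below two. Our method answers this as well.

\begin{theorem}\label{thm:short}
There is a regular, piecewise linear $x_0$ with $x_0(1)-x_0(0)=1.9$ whose updates under \eqref{eq:cont} converge almost everywhere to a stable equilibrium with two clusters.
\end{theorem}

Both theorems are proved in Section \ref{sect:proof}. In Section \ref{sect:discuss} we comment on what remains open.

\section{Proof of Main Theorem}\label{sect:proof}

The proof has three ingredients. The first is a criterion, Lemma \ref{lem:trap}, under which a state with finitely or infinitely many agents can never reach consensus. It builds on a mechanism found in \cite[Lemmas 2.3 and 2.4]{WH}: a flat part of the opinion function steepens the part at distance one from it, and the steep part in turn flattens the flat one. We need a version of this which requires neither symmetry nor differentiability, together with a new argument for the last few agents of a finite population. The second ingredient is a finite calculation, which shows that the linear function has the required shape at time $9$. The third shows that nearly linear states, including step functions, then satisfy the criterion.

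Rescaling the set of agents does not affect the dynamics, so a \emph{state} will be a bounded non-decreasing function $x$ on an interval $[0,\Lambda]$. An \emph{$N$-agent state} is one which is constant on each of $N$ subintervals of equal length; for these, \eqref{eq:cont} reduces to \eqref{eq:update}. Put
\[
u(\alpha)=|\{\beta:x(\beta)<x(\alpha)-1\}|,\qquad v(\alpha)=|\{\beta:x(\beta)\le x(\alpha)+1\}|,
\]
\[
S(\alpha)=\int_0^\alpha x,\qquad M(u,v)=\frac{S(v)-S(u)}{v-u}.
\]
The update of $x$ is $Ux(\alpha)=M(u(\alpha),v(\alpha))$; we will have $u<v$ in all the states we meet. Note that $M$ is non-decreasing in both variables. A subscript $t$ on $u$, $v$, $S$ or $M$ refers to the state $x_t$. If $\alpha\le\alpha'$, and $u,v,z$ and $u',v',z'$ are the values of $u,v,Ux$ at these two agents, then
\begin{equation}\label{eq:diff}
(v'-u')(z'-z)=\int_v^{v'}(x-z)+\int_u^{u'}(z-x),
\end{equation}
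as one sees by writing $\int_{u'}^{v'}=\int_u^v+\int_v^{v'}-\int_u^{u'}$. The first integrand is non-negative.

We fix the constants
\[
b=1.8,\qquad \gamma=0.0015,\qquad \delta=0.0006,\qquad \sigma=0.00016,
\]
and note that $\gamma>2\delta+\sigma$. We say that $x$ has \emph{property $P(\kappa,\eps)$} if
\[
\bigl|\{\alpha: x(\beta)\le x(\alpha)-1\le x(\beta')\}\bigr|\le\kappa(\beta'-\beta)+\eps\qquad\text{for all }0\le\beta\le\beta'\le b .
\]
For a regular state, $\kappa$ bounds the ratio between the slope on $[0,b]$ and the slope at distance one from there. The term $\eps$ makes room for step functions.

\begin{lemma}\label{lem:square}
Let $x$ have property $P(\kappa,\eps)$. Suppose that $x(b)\le x(0)+1$, that $x(b)-Ux(0)\le d$ where $0\le d<1$, and that
\begin{equation}\label{eq:edge}
Ux(0)\le Ux(\alpha)-1\le Ux(b)\quad\Longrightarrow\quad 0<u(\alpha)<b\ \text{ and }\ v(\alpha)-u(\alpha)\le W .
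\end{equation}
Then $Ux$ has property $P(C\kappa^2,(1+C\kappa)\eps)$, where $C=\dfrac{W}{v(0)}\cdot\dfrac{1+d}{1-d}$.
\end{lemma}

\begin{proof}
Let $0\le\beta\le\beta'\le b$ and $h=\beta'-\beta$. We have $u(\beta)=u(\beta')=0$ and $v(\beta')-v(\beta)\le\kappa h+\eps$. Hence \eqref{eq:diff} gives
\[
Ux(\beta')-Ux(\beta)\le\frac{1+d}{v(0)}(\kappa h+\eps).
\]
Let $\alpha\le\alpha'$ be agents whose updated opinions lie in $[Ux(\beta)+1,Ux(\beta')+1]$, and apply \eqref{eq:diff} to them. By \eqref{eq:edge}, the second integrand is at least $Ux(0)+1-x(b)\ge1-d$. Therefore
\[
u'-u\le \frac{W}{1-d}\,(z'-z)\le C(\kappa h+\eps).
\]
For small $\tau>0$, the points $u-\tau$ and $u'+\tau$ lie in $[0,b]$, and
$x(u-\tau)\le x(\alpha)-1\le x(\alpha')-1\le x(u'+\tau)$.
Using $P(\kappa,\eps)$ once more and letting $\tau\to0$, we get
$\alpha'-\alpha\le\kappa(u'-u)+\eps\le C\kappa^2h+(1+C\kappa)\eps$.
\end{proof}

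Let $k\in\{2,3\}$. The assumptions in our criterion are the following, where $i$ ranges over $1,\dots,k$.
\begin{description}
\item[I] There are intervals $I_1<\dots<I_k$, with $0\in I_1$ and $\Lambda\in I_k$, of lengths $w_i\in[2,2.4]$. Each gap between consecutive intervals has length at most $\sigma$.
\item[II] There are numbers $a_1<\dots<a_k$ such that $|x-a_i|\le\sigma$ on $I_i$.
\item[III] For $i\ne2$, the distance $D_i=|a_i-a_2|$ satisfies
\[
1.9\le D_i\le2-\gamma\qquad\text{and}\qquad w_iD_i\ge(1+\gamma)(w_i+w_2).
\]
\item[IV] The state $x$ has property $P(10^{-6},\eps)$. If $k=3$, so does its mirror image $\alpha\mapsto-x(\Lambda-\alpha)$.
\end{description}
The second inequality in III says that the centre of mass of two neighbouring groups is out of sight of the group $I_2$. This is the idea behind the notion of stability in \cite{BHT1,BHT2}.

\begin{lemma}\label{lem:trap}
There is an absolute constant $E_0>0$ with the following property. Let $x_0$ satisfy Assumptions \textup{I--IV}. Suppose either that $\eps=0$, or that $x_0$ is an $N$-agent state and $0<\eps+N\eps^2\le E_0$. Then $x_t$ converges almost everywhere to a stable equilibrium with exactly $k$ clusters, the $i$th of which is within $\delta$ of $a_i$.
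\end{lemma}

\begin{proof}
We define \emph{cores} $K_i(t)$ as follows. Let $K_i(0)=I_i$, and let $K_i(t+1)$ consist of the agents who, at time $t$, see all of $K_i(t)$ and no member of another core. Call a time $t$ \emph{good} if $|x_t-a_i|\le\delta$ on $K_i(t)$ for every $i$. We will show by induction that all times are good. Each estimate below is derived under the assumption that all earlier times are good.

The cores are intervals which increase with $t$. Let $m_i(t)$ be the mean opinion in $K_i(t)$, and let $s_t$ be the length of the longest gap between consecutive cores. Apart from $K_i(t)$, a member of $K_i(t+1)$ sees a measure at most $s_t$ of agents on either side, all with opinions within $2$ of $m_i(t)$. Since $|K_i(t)|\ge2$,
\begin{equation}\label{eq:core}
|x_{t+1}-m_i(t)|\le s_t\quad\text{on }K_i(t+1).
\end{equation}

\emph{Step 1: the gaps shrink.} We treat the first gap; a second gap is handled by reflection.

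Suppose that $u_t(\alpha)=0$. Then $\alpha$ sees no opinion above $a_1+2+\delta$. Its new opinion is at most $M_t(0,v)$, where $v$ is the larger of $v_t(\alpha)$ and the right endpoint of $I_2$. The interval $[0,v]$ consists of $I_1$, $I_2$ and a set of measure at most $2\sigma$. So, by III,
\begin{equation}\label{eq:left}
x_{t+1}(\alpha)\le\frac{w_1a_1+w_2a_2}{w_1+w_2}+\delta+\sigma\le a_2-1-\gamma+\delta+\sigma<a_2-1-\delta<a_1+1-\delta .
\end{equation}
It follows that $\alpha\in K_1(t+2)$.

Suppose instead that $u_t(\alpha)\ge b$. Then $x_t(\alpha)+1\ge a_1+2-\delta\ge a_2+\delta$, so $v_t(\alpha)$ is at least the right endpoint of $I_2$. Hence
\begin{equation}\label{eq:right}
x_{t+1}(\alpha)\ge a_1-\delta+\frac{w_2D_1}{w_1-b+\sigma+w_2}>a_1+1.4 .
\end{equation}
If $\alpha$ lies in the first gap, it follows that $\alpha\in K_2(t+2)$.

Thus every agent who is in the first gap at time $t+2$ has $0<u_t(\alpha)<b$. Moreover, \eqref{eq:left} and \eqref{eq:right} give \eqref{eq:edge} with $W=4.8+2\sigma$. As $v_t(0)\ge2$ and we may take $d=2\delta$, Lemma \ref{lem:square} applies with $C<3$. So $x_t$ has property $P(\kappa_t,2\eps)$, where $\kappa_0=10^{-6}$ and $\kappa_{t+1}=3\kappa_t^2$. Consequently
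\begin{equation}\label{eq:gaps}
s_0,s_1\le\sigma,\qquad s_{t+2}\le b\kappa_t+2\eps .
\end{equation}
By \eqref{eq:core}, on $K_i(t)$ we have
\begin{equation}\label{eq:drift}
|x_t-a_i|\le\sigma+\sum_{j<t}s_j\le0.00049+2\eps t .
\end{equation}
If $\eps=0$, all times are therefore good. Since $\sum s_t<\infty$, the means $m_i(t)$ converge, almost every agent eventually joins a core, and its opinion has the same limit as the mean of that core.

\emph{Step 2: finitely many agents.} Now let $x_0$ be an $N$-agent state and put $E=\eps+N\eps^2$. All implied constants are absolute. By \eqref{eq:gaps} there is a time $T=O(\log(1/\eps))$, $T\ge3$, such that $s_t\le4\eps$ for $t\ge T-1$. If $E_0$ is small, the bound in \eqref{eq:drift} is below $0.0005$ up to time $T$. From then on, \eqref{eq:core} shows that the opinions in a core are within $O(\eps)$ of their mean, and that the mean moves by $O(\eps)$ per step. We claim that
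\begin{equation}\label{eq:claim}
m_i(t)-m_i(T)=O(E)\qquad\text{for all }t\ge T .
\end{equation}
For small $E_0$, this implies that all times are good.

At time $T-1$, each agent in $[0,b]$ sees $K_1(T-1)$ and an initial part of the first gap. That gap holds $O(N\eps)$ of the $N$ agents. So the set $J$ of points in $(0,b)$ where $x_T$ jumps has size $O(N\eps)$. Agents who agree do so for ever, so $J$ contains the jumps in $(0,b)$ of all later states as well.

Call the first gap \emph{open} at time $t$ if some agent has $0<u_t(\alpha)<b$. By \eqref{eq:left} and \eqref{eq:right}, $0<u_{t+1}(\alpha)<b$ implies $0<u_t(\alpha)<b$. Thus a gap which has closed stays closed, and it is empty two steps later.

Suppose that $t\ge T$ and $0<u_{t+1}(\alpha)<b$. Then $x_{t+1}(\alpha)=m_1(t)+1+O(\eps)$. On the other hand, $u=u_t(\alpha)$ is a jump of $x_t$ in $(0,b)$, so $u\in J$. At time $t$, the agent $\alpha$ sees the part of $K_1(t)$ to the right of $u$, the whole of $K_2(t)$, and a further set of measure $O(\eps)$. With $W_i=|K_i(T)|$, this gives
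\[
x_{t+1}(\alpha)=m_1(t)+\frac{W_2\,(m_2(t)-m_1(t))}{W_1+W_2-u}+O(\eps).
\]
Comparing the two expressions, we obtain
\[
m_2(t)-m_1(t)=\frac{W_1+W_2-u}{W_2}+O(\eps)\qquad\text{for some }u\in J .
\]
So, while the gap is open, the distance $m_2-m_1$ stays in a fixed union of $O(N\eps)$ intervals of length $O(\eps)$. As it moves in steps of size $O(\eps)$, it remains within $O(E)$ of its value at time $T$. The same holds for $m_3-m_2$ while the second gap is open.

As long as all gaps are open, the range $x_t(\Lambda)-x_t(0)$ therefore changes by $O(E)$. The two extreme opinions move monotonically towards each other, so each of them changes by $O(E)$, and hence so does each mean. Two steps after a gap has closed, the system has split into independent parts. A part with a single core has constant mean, and to a part with two cores we apply the same argument again. This proves \eqref{eq:claim}.

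The system reaches an equilibrium in finite time. Since $D_i+2\delta<2$, every agent in a gap sees some member of a core, and in equilibrium it must agree with that member. So there are exactly $k$ clusters.

\emph{Step 3: stability.} In both cases, the final sizes and distances satisfy $w_i'\ge w_i$, $w_2'\le w_2+2\sigma$ and $D_i'\ge D_i-2\delta$. Hence, for $i\ne2$,
\[
\frac{w_i'D_i'}{w_i'+w_2'}\ge(1+\gamma)(1-\sigma/2)-2\delta>1 .
\]
This says that $D_i'>1+w_2'/w_i'$, which implies stability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:short}]
Let $x_0$ be the piecewise linear function whose graph joins the points $(0,0)$, $(2.4,\sigma)$, $(2.4+\sigma,1.9-\sigma)$ and $(4.4+\sigma,1.9)$. The ratio of its first slope to its second is less than $10^{-6}$. Assumptions I--IV hold with $k=2$, $w_1=2.4$, $w_2=2$, $a_1=0$, $a_2=1.9$ and $\eps=0$. Apply Lemma \ref{lem:trap} and rescale the agents to $[0,1]$.
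\end{proof}

We turn to the linear function. From now on,
\[
\Lambda=7.05,\qquad c=\Lambda/2=3.525,\qquad x_0(\alpha)=\alpha\ \text{ on }[0,\Lambda],\qquad x_t=U^tx_0 .
\]
By symmetry, $x_t(\Lambda-\alpha)=\Lambda-x_t(\alpha)$ and $S_t(\Lambda-\alpha)=S_t(\alpha)+c(\Lambda-2\alpha)$, so it suffices to describe $x_t$ on $[0,c]$. The update of a regular state of range greater than two is regular \cite[Proposition 3]{BHT2}, and the bounds below show that this applies at each step we take. From \eqref{eq:diff} we get the derivative formula of \cite[Lemma 2.5]{WH}: for almost every $\alpha\in[0,c]$,
\begin{equation}\label{eq:der}
x_{t+1}'(\alpha)=\frac{x_t'(\alpha)}{v-u}\left(\frac{1-\Delta}{x_t'(v)}+\frac{1+\Delta}{x_t'(u)}\right),\qquad \Delta=x_{t+1}(\alpha)-x_t(\alpha).
\end{equation}
Here $u=u_t(\alpha)$ and $v=v_t(\alpha)$, and the second term is omitted if $u=0$.

Tables \ref{tab:3}--\ref{tab:5} give bounds for $x_t$ and $S_t$ at a list of \emph{nodes} $\alpha$. The last column gives lower and upper bounds for $x_t'$ on the \emph{cell} from that node to the next. A number in brackets is an error bound in units of the last digit, so that $1.4031(5)$ stands for the interval $[1.4026,1.4036]$. Two of the nodes are
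\[
\xi=\sqrt2-1=0.414213\ldots\qquad\text{and}\qquad\omega=\tfrac1{12}\bigl(59-\sqrt{1273}\bigr)=1.94340\ldots,
\]
the agents with $x_2(\xi)=1$ and $x_2(\omega)=x_2(0)+1$.

\begin{table}[tp]
\centering\footnotesize
\begin{tabular}{llll|llll}
$\alpha$&$x_3$&$S_3$&$x_3'$&$\alpha$&$x_3$&$S_3$&$x_3'$\\ \hline
0&1.2125(1)&0&.046, .054&2.125&2.0382(1)&2.9005(5)&1.44, 1.60\\
0.2&1.2225(1)&0.2435(1)&.048, .056&2.18&2.1217(1)&3.0149(6)&1.49, 1.66\\
$\xi$&1.2336(1)&0.5066(2)&.079, .084&2.237&2.2115(1)&3.1384(7)&1.59, 1.64\\
0.7&1.2568(1)&0.8624(2)&.083, .087&2.251&2.2341(1)&3.1695(7)&1.59, 1.69\\
1&1.2824(1)&1.2433(2)&.173, .184&2.281&2.2833(1)&3.2373(7)&1.63, 1.72\\
1.25&1.3270(1)&1.5694(2)&.183, .192&2.307&2.3268(1)&3.2972(7)&1.66, 1.75\\
1.5&1.3738(1)&1.9069(2)&.473, .490&2.334&2.3729(1)&3.3607(7)&1.71, 1.77\\
1.55&1.3979(1)&1.9762(2)&.489, .506&2.35&2.4007(1)&3.3989(7)&1.00, 1.02\\
1.6&1.4227(1)&2.0467(2)&.505, .520&2.372&2.4229(1)&3.4519(7)&.98, 1.01\\
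1.64&1.4432(1)&2.1040(2)&.519, .541&2.424&2.4748(1)&3.5793(7)&.97, 1.00\\
1.7&1.4750(1)&2.1916(2)&.540, .580&2.48&2.5299(1)&3.7194(7)&.94, .99\\
1.8&1.5310(1)&2.3419(2)&.579, .644&2.57&2.6167(1)&3.9510(8)&.88, .97\\
$\omega$&1.6185(1)&2.5676(2)&2.29, 2.77&2.73&2.7653(1)&4.3816(11)&.85, .93\\
1.97&1.6855(1)&2.6115(2)&2.46, 3.04&2.855&2.8764(1)&4.7342(13)&.80, .90\\
2&1.7675(1)&2.6633(3)&1.82, 2.16&3&3&5.1602(15)&1, 1\\
2.04&1.8468(1)&2.7356(3)&1.96, 2.33&3.525&3.525&6.8730(15)&\\
2.08&1.9324(1)&2.8112(4)&2.13, 2.59&&&&
\end{tabular}
\medskip
\caption{Time $3$.}\label{tab:3}
\end{table}

\begin{table}[tp]
\centering\footnotesize
\begin{tabular}{llll|llll}
$\alpha$&$x_4$&$S_4$&$x_4'$&$\alpha$&$x_4$&$S_4$&$x_4'$\\ \hline
0&1.4031(5)&0&.0100, .0131&2.281&2.1071(13)&3.3654(35)&3.70, 5.52\\
$\xi$&1.4079(4)&0.5822(3)&.0166, .0213&2.307&2.2263(14)&3.4217(37)&4.36, 6.69\\
1&1.4190(4)&1.4102(8)&.0365, .0462&2.334&2.3689(17)&3.4837(39)&2.75, 6.13\\
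1.25&1.4293(4)&1.7662(9)&.0392, .0483&2.335&2.3733(13)&3.4861(39)&2.65, 3.08\\
1.5&1.4401(4)&2.1249(11)&.103, .218&2.35&2.4164(13)&3.5220(40)&1.56, 1.76\\
1.6&1.4552(5)&2.2696(13)&.198, .222&2.372&2.4532(13)&3.5756(40)&1.56, 1.71\\
1.64&1.4636(6)&2.3280(13)&.204, .237&2.384&2.4729(18)&3.6052(40)&1.50, 1.80\\
1.7&1.4767(5)&2.4162(14)&.209, .269&2.424&2.5385(13)&3.7054(41)&1.44, 1.87\\
1.8&1.5002(5)&2.5651(15)&.225, .331&2.48&2.6280(14)&3.8500(44)&1.32, 1.91\\
$\omega$&1.5382(5)&2.7829(18)&.87, 1.72&2.57&2.7667(15)&4.0928(51)&.66, 1.65\\
2&1.6061(7)&2.8719(22)&.77, 1.16&2.574&2.7711(14)&4.1039(51)&.55, .86\\
2.04&1.6440(13)&2.9369(23)&.83, 1.34&2.73&2.8804(13)&4.5447(63)&.53, .85\\
2.08&1.6864(23)&3.0035(25)&.83, 1.51&2.855&2.9695(19)&4.9103(71)&.52, .78\\
2.125&1.7364(6)&3.0805(27)&.58, .73&3&3.0627(21)&5.3477(81)&.61, 1.11\\
2.18&1.7723(6)&3.1770(28)&.60, .77&3.14&3.1844(27)&5.7850(97)&.73, 1.06\\
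2.237&1.8113(6)&3.2791(30)&.63, 9.73&3.284&3.3098(11)&6.2525(108)&.69, 1.15\\
2.251&1.9105(14)&3.3052(32)&4.93, 7.45&3.43&3.4324(11)&6.7447(122)&.90, 1.09\\
2.266&2.0027(46)&3.3345(33)&3.19, 8.56&3.525&3.525&7.0752(124)&
\end{tabular}
\medskip
\caption{Time $4$.}\label{tab:4}
\end{table}

\begin{table}[tp]
\centering\footnotesize
\begin{tabular}{llll|llll}
$\alpha$&$x_5$&$S_5$&$x_5'$&$\alpha$&$x_5$&$S_5$&$x_5'$\\ \hline
0&1.4968(22)&0&.0012, .0054&2.344&1.9494(97)&3.5764(100)&.8, 103\\
1&1.4994(22)&1.4981(28)&.0079, .0125&2.35&2.142(40)&3.5887(106)&8.7, 46\\
1.5&1.5042(24)&2.2490(41)&.022, .066&2.357&2.268(34)&3.6041(111)&3.1, 28\\
1.7&1.5132(24)&2.5507(48)&.046, .075&2.366&2.414(22)&3.6252(116)&3.8, 11.1\\
1.8&1.5190(30)&2.7023(51)&.048, .099&2.377&2.4774(167)&3.6521(119)&4.2, 6.3\\
$\omega$&1.5285(23)&2.9209(56)&.18, .54&2.384&2.5138(181)&3.6696(121)&3.8, 6.8\\
2&1.5465(32)&3.0079(59)&.16, .40&2.392&2.557(24)&3.6899(123)&1.1, 8.1\\
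2.04&1.5570(34)&3.0699(61)&.17, .55&2.424&2.7194(137)&3.7743(137)&1.1, 8.5\\
2.125&1.5836(43)&3.2034(68)&.13, .63&2.48&2.828(17)&3.9296(175)&1.0, 4.4\\
2.18&1.5954(37)&3.2908(72)&.15, .67&2.57&3.018(16)&4.1927(224)&.21, 3.7\\
2.237&1.6220(95)&3.3825(78)&.29, 9.2&2.73&3.137(15)&4.6851(361)&.18, 1.9\\
2.251&1.6851(85)&3.4057(81)&2.2, 7.0&3&3.259(13)&5.5485(556)&.13, 1.5\\
2.266&1.7440(118)&3.4314(84)&1.1, 7.9&3.284&3.423(9)&6.4974(725)&.17, .80\\
2.281&1.8063(108)&3.4580(88)&1.2, 4.3&3.525&3.525&7.3346(781)&\\
2.307&1.8635(91)&3.5057(93)&1.4, 4.7&&&&\\
2.334&1.9339(121)&3.5570(98)&.9, 4.0&&&&
\end{tabular}
\medskip
\caption{Time $5$.}\label{tab:5}
\end{table}

\begin{lemma}\label{lem:tables}
The bounds in Tables \ref{tab:3}--\ref{tab:5} hold. At time $6$ we have
\[
\begin{array}{c|ccccccccc}
\alpha&0&2.125&2.237&2.251&2.281&2.344&2.35&2.357&2.377\\ \hline
x_6(\alpha)\le&1.545&1.556&1.559&1.563&1.595&1.636&1.853&1.970&2.088
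\end{array}
\]
and
\[
x_6(0)\ge1.531,\qquad x_6(2.392)\ge2.73,\qquad x_6(2.424)\ge3.12,\qquad 3.37\le x_6(2.57)\le3.47 .
\]
\end{lemma}

\begin{proof}
We first explain how one table yields the next. If $s^-\le x_t'\le s^+$ on a cell $[\alpha_0,\alpha_1]$, then on that cell
\begin{equation}\label{eq:env}
\begin{aligned}
x_t(\alpha)&\ge\max\{x_t(\alpha_0)+s^-(\alpha-\alpha_0),\ x_t(\alpha_1)-s^+(\alpha_1-\alpha)\},\\
x_t(\alpha)&\le\min\{x_t(\alpha_0)+s^+(\alpha-\alpha_0),\ x_t(\alpha_1)-s^-(\alpha_1-\alpha)\}.
\end{aligned}
\end{equation}
Inserting the tabulated bounds, and using the symmetry, we get piecewise linear functions $X^-\le x_t\le X^+$ on $[0,\Lambda]$. Integrating these from either end of a cell gives bounds for $S_t$ at every point. We then apply three rules, rounding outwards.
\begin{description}
\item[Values] Given a node $\alpha$ at time $t+1$, choose $u^+$ and $v^+$ as small as possible with $X^-(u^+)\ge X^+(\alpha)-1$ and $X^-(v^+)\ge X^+(\alpha)+1$. Then $u_t(\alpha)\le u^+$ and $v_t(\alpha)\le v^+$, so $x_{t+1}(\alpha)\le M_t(u^+,v^+)$. Lower bounds $u^-$, $v^-$ and $M_t(u^-,v^-)$ are found in the same way, with $u^-=0$ if $X^-(\alpha)-1<X^+(0)$.
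\item[Slopes] The functions $x_t$, $x_{t+1}$, $u_t$ and $v_t$ are monotone, so their bounds at the ends of a cell give bounds for $\Delta$ and $v-u$ on it. Each of the three derivatives on the right of \eqref{eq:der} lies between the extreme bounds for the old cells whose interiors its argument may visit. The right side of \eqref{eq:der} is monotone in each of these five quantities separately, and this bounds $x_{t+1}'$.
\item[Integrals] On a cell of length $h$ with slope bounds $s^\pm$, the integral of $x_{t+1}$ differs from the value given by the trapezoidal rule by at most $h^2(s^+-s^-)/8$. Summing over cells bounds $S_{t+1}$.
\end{description}

To get started, direct integration gives $x_1(\alpha)=(1+\alpha)/2$ on $[0,1]$ and $x_1(\alpha)=\alpha$ on $[1,c]$, and then
\[
x_2(\alpha)=\begin{cases}
\frac{\alpha+3}4+\frac1{2(\alpha+3)},&0\le\alpha\le1,\\[3pt]
\frac{\alpha+1}2+\frac1{4(\alpha+1)},&1\le\alpha\le\frac32,\\[3pt]
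\frac\alpha2-1+\frac4{4-\alpha},&\frac32\le\alpha\le2,\\[3pt]
\alpha,&2\le\alpha\le c .
\end{cases}
\]
Thus $S_2$ and $x_2^{-1}$ are elementary functions, and so is $x_3$. Its values in Table \ref{tab:3} are obtained by substitution. On $[\xi,\omega]$ we have
\[
x_3=\frac v2+\frac{S_2(2)-2}{v},\qquad\text{where } v=x_2+1\text{ and } S_2(2)=2.46720\ldots
\]
This function is piecewise rational with increasing derivative, so its slope bounds and integrals are found exactly. On $[3,c]$ we have $x_3(\alpha)=\alpha$. On the remaining cells we use the second and third rules, with unrounded values at the nodes and with the fact that $v_2-u_2$ is monotone on each cell. This gives Table \ref{tab:3}.

The three rules now give Table \ref{tab:4} from Table \ref{tab:3}, and Table \ref{tab:5} from Table \ref{tab:4}. The first rule, applied to Table \ref{tab:5}, gives the bounds at time $6$. As an example we derive the upper bound on $x_5(2.377)$, which is the most important entry. From Table \ref{tab:4},
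\[
x_4(2.377)\le2.4545+0.005\cdot1.71=2.46305 .
\]
Hence $u^+=1.64+0.00005/0.204=1.640245\ldots$ and $v^+=3.43+0.03175/0.90=3.465277\ldots$. Integrating from the nodes $1.64$ and $3.43$, we find $S_4(u^+)\ge2.32705$ and $S_4(v^+)\le6.87871$. So $x_5(2.377)\le4.55166/1.82503<2.4941$.
\end{proof}

\begin{lemma}\label{lem:nine}
The state $x_9$ satisfies Assumptions \textup{I--III} with $k=3$, with strict inequality in \textup{II}, and with $1.95\le D_1=D_3\le1.994$. Moreover, for $3\le t\le8$, the state $x_t$ satisfies \eqref{eq:edge} and the two assumptions on $x(b)$ in Lemma \ref{lem:square}, with $x_t(b)<x_t(0)+1$ and $C<C_t$, where
\[
C_3=1.12,\qquad C_4=0.82,\qquad C_5=1.07,\qquad C_6=C_7=C_8=3 .
\]
\end{lemma}

\begin{proof}
All numerical bounds on $x_3,\dots,x_6$ that we quote come from Lemma \ref{lem:tables} and \eqref{eq:env}. Put
\[
p=2.377,\qquad q=v_6(0),\qquad r=v_6(b).
\]
The three intervals will be $I_1=[0,q]$, $I_2=[r,\Lambda-r]$ and $I_3=[\Lambda-q,\Lambda]$.

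\emph{Step 1: the gap is short.} By Table \ref{tab:5}, $p<v_5(0)\le v_5(\omega)<2.392$, and $x_5'\ge3.8$ on $[p,2.392]$. Also $x_5(\omega)<x_6(0)$. As $3.8\,p>9$, \eqref{eq:diff} gives
\begin{equation}\label{eq:ninth}
x_6(\beta)-x_6(0)\le\tfrac19\bigl(x_5(\beta)-x_5(0)\bigr)\qquad\text{for }0\le\beta\le\omega .
\end{equation}
If $u_5(\alpha)\le b$, then $x_5(\alpha)+1\le3.522$, so $v_5(\alpha)\le c$. Hence $u_5(\alpha)\le1$ implies $x_6(\alpha)\le M_5(1,c)<2.35$. On the other hand, if $u_5(\alpha)\ge b$, then $x_5(\alpha)+1\ge3.516$ and $x_6(\alpha)\ge M_5(b,3.472)>2.6$. Thus
\begin{equation}\label{eq:five}
2.53\le x_6(\alpha)\le2.6\quad\Longrightarrow\quad1<u_5(\alpha)<b,\quad v_5(\alpha)\le c,\quad p<\alpha<2.392 .
\end{equation}
For these agents $1+\Delta=x_6(\alpha)-x_5(u_5(\alpha))>1$ in \eqref{eq:der}, and so
\begin{equation}\label{eq:twenty}
x_6'(\alpha)\ge\frac{3.8}{2.525\cdot0.075}>20 .
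\end{equation}
By \eqref{eq:ninth}, $x_6(b)-x_6(0)\le0.0274/9$, so the agents in $[q,r]$ are among them. We conclude that
\[
p<v_5(0)<q<r<2.392\qquad\text{and}\qquad r-q\le0.0274/180<\sigma .
\]
Write $h=q-p$, so that $0<h<0.015$.

\emph{Step 2: the mean opinion in $I_1$.} Since $S_5(p)\le3.664$ and $x_5(0)+1\le2.499$, we have
\[
x_6(0)=M_5(0,v_5(0))\le1.5415+0.403h .
\]
Integrating \eqref{eq:ninth} gives
\[
S_6(\omega)\le\omega x_6(0)+\tfrac19(2.9265-1.4946\,\omega)\le2.9982+0.79h .
\]
By monotonicity and the upper bounds for $x_6$, the integral of $x_6$ over $[\omega,p]$ is at most $0.6967$. On $[p,q]$ we have $x_6\le2.545$. Altogether,
\begin{equation}\label{eq:S6}
S_6(q)\le3.6949+3.34h .
\end{equation}

We need three bounds at time $7$:
\begin{equation}\label{eq:seven}
x_7(q)\le2.48,\qquad x_7(r)\ge M_6(b,c)\ge2.68,\qquad x_7(2.424)\ge3.49 .
\end{equation}
For the first, note that $x_6(4.48)=\Lambda-x_6(2.57)>x_6(q)+1$. By \eqref{eq:S6} and symmetry,
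\[
x_7(q)\le M_6(0,4.48)\le(3.6949+0.193\cdot3.47+1.91c)/4.48<2.48 .
\]
For the second, $u_6(r)=b$ and $v_6(r)\ge c$, and
\[
M_6(b,c)\ge(0.624\cdot1.531+0.146\cdot3.12+0.955\cdot3.37)/1.725>2.68 .
\]
For the third, let $Z=[2.424,\Lambda-2.424]$, an interval of length $2.202$ and mean opinion $c$. At time $6$, the agent $2.424$ sees all of $Z$ and nothing of $[0,p]$. To the left of $Z$ it therefore sees a measure at most $0.047$ of agents, with opinions at least $2.12$. So $x_7(2.424)\ge c-0.047(c-2.12)/2.202>3.49$.

At the times $t=6,7$, all agents in $I_1$ see each other, and all opinions are at least $1.531$. For $\beta\in I_1$, the excess $e_t(\beta)=x_{t+1}(\beta)-M_t(0,q)$ therefore satisfies
\[
e_t(\beta)\le\frac{(v_t(\beta)-q)(x_t(\beta)+1-1.531)}{p}.
\]
For $t=6$ we obtain the following bounds. The first two come from Step 1, the second by way of \eqref{eq:twenty}, and the last two from Lemma \ref{lem:tables}.
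\[
\begin{array}{c|cccc}
\beta\le&b&2.281&2.344&p\\ \hline
v_6(\beta)-q\le&\sigma&0.0032&0.015&0.047\\
e_6(\beta)\le&0.00007&0.0015&0.007&0.031
\end{array}
\]
On $[p,q]$ we have $e_6\le0.95$, by \eqref{eq:seven}. Hence $S_7(q)\le S_6(q)+0.0024+0.95h$, and $x_7(p)<1.6$.

For $t=7$, \eqref{eq:seven} now shows that $v_7(p)\le r$ and $v_7(q)\le2.424$. So $e_7\le0.00008$ on $[0,p]$ and $e_7\le0.04$ on $[p,q]$. We arrive at
\begin{equation}\label{eq:S8}
S_8(q)\le3.6975+4.33h,\qquad x_8(q)\le1.62 .
\end{equation}

\emph{Step 3: Assumptions \textup{I--III}.} We have $w_1=w_3=q$ and $w_2=\Lambda-2r\in[2.266,2.296]$, so I holds. At time $7$, the agent $r$ sees all of $Z$ and nothing of $[0,p]$. As above,
\[
x_8(r)\ge c-0.047(c-1.68)/2.202>3.48 .
\]
Thus, at time $8$, each agent in $I_i$ sees all of $I_i$ and nothing of the other two intervals. Let $a_i$ be the mean of $x_8$ on $I_i$. As in \eqref{eq:core}, $|x_9-a_i|\le r-q<\sigma$ on $I_i$, which is II.

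Next, $a_2=c$, and $1.531\le a_1\le1.573$ by \eqref{eq:S8}. This gives the bounds on $D_1$. Finally,
\begin{align*}
w_1D_1-(w_1+w_2)&=cq-S_8(q)-q-\Lambda+2r\ \ge\ (c+1)q-S_8(q)-\Lambda\\
&\ge4.525\cdot2.377-3.6975-7.05+(4.525-4.33)h\ >\ 0.0084 ,
\end{align*}
whereas $\gamma(w_1+w_2)\le\gamma(\Lambda-p)<0.0071$. So III holds.

\emph{Step 4: the constants.} The inequality $x_t(b)<x_t(0)+1$ is clear from the above. Consider the agents $\alpha$ on the left side of \eqref{eq:edge}. For $t=3$ they lie in $[2.344,2.404]$, and have $1.53\le u_3\le1.67$ and $v_3\le3.46$. For $t=4$ they lie in $[p,2.392]$, and have $1.61\le u_4\le1.77$ and $v_4\le3.5$. For $t=5$ we use \eqref{eq:five}.

Let $6\le t\le8$ and put $q_t=v_t(0)\ge p$. An agent with $u_t(\alpha)<b$ has opinion at most $2.62$, and so $v_t(\alpha)\le\Lambda-q_t$. If $u_t(\alpha)=0$, then
\[
x_{t+1}(\alpha)\le M_t(0,\Lambda-q_t)=x_{t+1}(0)+(c-x_{t+1}(0))\frac{\Lambda-2q_t}{\Lambda-q_t}\le x_{t+1}(0)+0.98 .
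\]
If $u_t(\alpha)\ge b$, then $x_{t+1}(\alpha)\ge M_t(b,c)\ge2.68>x_{t+1}(b)+1$, since the lower bounds used for $M_6(b,c)$ also hold at times $7$ and $8$. So \eqref{eq:edge} holds in all cases, with
\[
\begin{array}{c|cccc}
t&3&4&5&6,7,8\\ \hline
W&1.93&1.89&2.525&4.673\\
v_t(0)\ge&2.237&2.344&2.377&2.377\\
d&0.1285&0.0061&0&0.1
\end{array}
\]
and in each column $C<C_t$.
\end{proof}

It remains to verify Assumption IV, both for $x_9$ and for the corresponding updates of nearby states. Uniform closeness is not enough for this, so we also keep track of increments.

Let $x$ be a regular, piecewise $C^1$ state and let $\eps_n\ge0$ tend to $0$. We say that a sequence of states $x^n$ \emph{follows} $x$ if $x^n\to x$ uniformly and, for every agent $\alpha$ and every $\theta>0$, there is a neighbourhood of $\alpha$ in which
\begin{equation}\label{eq:follow}
(s^--\theta)h-O(\eps_n)\le x^n(\beta+h)-x^n(\beta)\le(s^++\theta)h+O(\eps_n)\qquad(h\ge0)
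\end{equation}
for all large $n$. Here $s^-\le s^+$ are the one-sided derivatives of $x$ at $\alpha$, and the implied constants do not depend on $n$, $\beta$ or $h$. An agent $\alpha$ can be \emph{exceptional} for $x$ in three ways:
\begin{enumerate}
\item $\alpha$ is a corner of $x$;
\item $x(\alpha)-1$ is the value of $x$ at a corner or an endpoint;
\item $x(\alpha)+1$ is such a value.
\end{enumerate}

\begin{lemma}\label{lem:follow}
Let $x$ be regular, with range greater than two.
\begin{enumerate}
\item[(a)] If $x^n\to x$ uniformly, then the functions $u$ and $v$ of $x^n$ converge uniformly to those of $x$, and $Ux^n\to Ux$ uniformly.
\item[(b)] If $x$ is piecewise $C^1$, no agent is exceptional in more than one way, and $x^n$ follows $x$, then $Ux^n$ follows $Ux$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because $x^{-1}$ is Lipschitz and $v-u$ is bounded away from zero; compare \cite[Proposition 2.25]{W}.

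For (b), fix $\alpha$ and put $\Delta=Ux(\alpha)-x(\alpha)$. Apply \eqref{eq:diff} to $x^n$ and two agents near $\alpha$, whose opinions differ by $y\ge0$, say. If the neighbourhood is small and $n$ is large, then by (a) the factor $v'-u'$ and the two integrands are as close as we like to $v(\alpha)-u(\alpha)$, $1-\Delta$ and $1+\Delta$, respectively.

If $x(\alpha)-1<x(0)$, then $u=u'=0$. Otherwise, $[u,u']$ is, up to endpoints, the set of agents whose opinions lie in a certain interval of length $y$. Applying \eqref{eq:follow} at $u(\alpha)$, to points just inside and just outside $[u,u']$, gives
\[
\frac{y}{s^++\theta}-O(\eps_n)\le u'-u\le\frac{y}{s^--\theta}+O(\eps_n),
\]
where $s^\pm$ are now the one-sided derivatives at $u(\alpha)$. If $x(\alpha)-1=x(0)$, the lower bound must be replaced by $0$. The same reasoning applies to $v'-v$, and $y$ itself is estimated by \eqref{eq:follow} at $\alpha$.

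We obtain \eqref{eq:follow} for $Ux^n$, with slopes arbitrarily close to the least and greatest values of \eqref{eq:der} over all choices of one-sided limits at $\alpha$, $u(\alpha)$ and $v(\alpha)$. Here a term counts as zero beyond an endpoint. By assumption, the choice matters at no more than one of these three places. So these two values are the one-sided derivatives of $Ux$ at $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We prove the following more general statement. There is an $\eta_0>0$ such that, if a state $y$ on $[0,\Lambda]$ satisfies
\begin{equation}\label{eq:near}
|y(\beta+h)-y(\beta)-h|\le\eta_0h+\eps\qquad\text{for all }0\le\beta\le\beta+h\le\Lambda ,
\end{equation}
and either $\eps=0$, or $y$ is an $N$-agent state and $\eps\le\eta_0/\sqrt N$, then $U^9y$ satisfies the hypotheses of Lemma \ref{lem:trap}, with $k=3$ and $1.95\le D_i\le1.994$.

Suppose not, and take counterexamples $y^n$, with parameters $\eps_n$, for a sequence of values of $\eta_0$ tending to zero. After a translation, $y^n(0)=0$, and then $y^n$ follows $x_0$. The exceptional agents in $[0,c]$ are as follows:
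\[
\begin{array}{c|ccc}
&(1)&(2)&(3)\\ \hline
x_0&\text{none}&1&\text{none}\\
x_1&1&1.5,\ 2&\text{none}\\
x_2&1,\ 1.5,\ 2&\omega,\ 2.125,\ 2.35,\ 3&\xi
\end{array}
\]
No agent occurs twice in a row, so $U^3y^n$ follows $x_3$ by Lemma \ref{lem:follow}(b).

By Table \ref{tab:3}, we have $x_3'\le0.58$ on $[0,b]$, and $b$ is not a corner of $x_3$. Also $x_3'\ge0.94$ on a neighbourhood of $[2.23,2.49]$, an interval whose interior contains $[v_3(0),v_3(b)]$. By compactness, the increments of $U^3y^n$ over subintervals of length $h$ are at most $0.59h+O(\eps_n)$ in $[0,b]$, and at least $0.93h-O(\eps_n)$ in $[2.23,2.49]$. Hence, for large $n$, $U^3y^n$ has property $P(0.7,O(\eps_n))$.

By Lemma \ref{lem:follow}(a), $U^ty^n\to x_t$ uniformly for $t\le9$, along with the associated functions $u$ and $v$. Since each $x_t$ is continuous and strictly increasing, Lemma \ref{lem:nine} shows that, for large $n$ and $3\le t\le8$, Lemma \ref{lem:square} applies to $U^ty^n$ with $C\le C_t$. So $U^ty^n$ has property $P(\kappa_t,O(\eps_n))$, where $\kappa_3=0.7$ and $\kappa_{t+1}=C_t\kappa_t^2$. This gives
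\[
\kappa_4<0.549,\quad\kappa_5<0.247,\quad\kappa_6<0.0653,\quad\kappa_7<0.0128,\quad\kappa_8<0.0005,\quad\kappa_9<10^{-6}.
\]
The same argument applies to the mirror images. Thus $U^9y^n$ satisfies Assumption IV with an error term $O(\eps_n)$. This term is either zero or, for large $n$, small enough for Lemma \ref{lem:trap}, since $N\eps_n^2\to0$. Assumptions I--III hold for large $n$, by Lemma \ref{lem:nine} and uniform convergence. This contradiction proves the statement.

By Lemma \ref{lem:trap}, every such $y$ converges to a stable equilibrium with three clusters, at successive distances between $1.95-2\delta$ and $1.994+2\delta$. As the range never increases, it always exceeds $3.8$.

Now let $|L-\Lambda|<\eta=\eta_0\Lambda/2$, and rescale the agents to $[0,\Lambda]$. The linear function of range $L$ satisfies \eqref{eq:near} with $\eps=0$, which proves (i). The equally spaced state satisfies it with $\eps=O(1/N)$, which proves (ii).

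For (iii), let $Y_1\le\dots\le Y_N$ be the ordered sample. For $i<j$, the difference $Y_j-Y_i$ has the same distribution as $Y_{j-i}$, and $Y_m\le s$ if and only if at least $m$ sample points fall in $[0,s]$. By the Chernoff bounds for the binomial distribution, there is a constant $A$, depending only on $\eta_0$ and $L$, such that
\[
\Pr\left(\Bigl|Y_j-Y_i-\frac{L(j-i)}N\Bigr|>\frac{\eta_0}2\cdot\frac{\Lambda(j-i)}N+\frac{A\log N}N\right)\le N^{-3}.
\]
By a union bound over the pairs $i<j$, \eqref{eq:near} holds with $\eps=O(N^{-1}\log N)$, with probability at least $1-1/N$. For large $N$ this $\eps$ is smaller than $\eta_0/\sqrt N$, and (iii) follows.
\end{proof}

\section{Discussion}\label{sect:discuss}

Together with the results of \cite{W}, Theorem \ref{thm:main} shows that large uniformly distributed populations have both a consensus phase and a fragmented phase, each on a non-empty open set of lengths. Condition \eqref{eq:near} shows that the second phase also survives small changes in the initial density. We have not estimated $\eta$, nor how large $N$ must be. In particular, the theorem does not exclude that some small number of equally spaced agents reach consensus at these lengths.

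The value $7.05$ is dictated by Assumption III. Neighbouring groups must be far enough apart to be stable, yet closer than two, so that each agent between them sees at least one of them. Our estimates suggest that this is the case roughly for $6.83<L<7.09$, and the lower end agrees well with the transition near $6.84$ seen in simulations. Finer tables ought to reach any given length inside this window.

Other lengths call for further ideas. If two groups are more than two apart, the agents halfway between them see neither, and may form small clusters of their own. We do not know how to control these, and it remains open whether consensus fails for every sufficiently large $L$. The window $5.23<L<5.67$ is of particular interest. Since consensus occurs at $L=6$, a proof of fragmentation anywhere in this window would confirm Lorenz's observation that consensus can return, and would rule out the single critical length conjectured in \cite{WH}. The middle cluster there appears to be very small, and the main difficulty is to bound its size from below.

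\end{document}
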